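# The Sample Complexity of $k$-Median and Subspace Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to fit $k$ centers, or $k$ subspaces of dimension $j$, to an unknown distribution on the unit ball of a Hilbert space. Each point pays the $z$-th power of its distance to the nearest center or subspace. For every fixed $z\ge1$, we prove that empirical risk minimization has expected excess risk $O(\sqrt{k\max\{j,1\}\ln(2k)/n})$, where $j=0$ stands for centers. This replaces $j^2$ by $j$ in the previous general bound and removes all logarithms of $n$ and $j$. We then prove matching lower bounds, for all learners and all sample sizes, in two regimes: centers with $k$ larger than a constant, and $k\ge2$ subspaces with $j\ge\max\{500,\ln k\}$. In particular, the sample complexity of $k$-median is $\Theta(k\ln k/\epsilon^2)$.

## 1 Introduction

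Clustering is the task of summarizing a distribution by a few simple objects. The objects may be points, as in facility location and quantization, or linear subspaces, as in motion segmentation and dictionary learning. A learner sees a sample, returns $k$ objects, and is judged by their average cost on the whole distribution.

The usual objectives differ in two respects:

- **The objects.** These are either centers or subspaces of dimension $j$.
- **The exponent.** A point pays the $z$-th power of its distance. For centers, $z=1$ is $k$-median and $z=2$ is $k$-means. For subspaces, $z=2$ is projective clustering.

Since the data often lie in a kernel feature space, one wants guarantees that do not depend on the ambient dimension. Bucarelli et al. (2023) asked whether optimal guarantees can be obtained for all these objectives. They answered up to logarithms of the sample size when $j$ and $z$ are constant. The exact order has since been found for $k$-means. To our knowledge it has remained open, as $k$ grows, for every other objective in the family.

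We determine the exact order for centers under every exponent, and for subspaces under every exponent when $j$ is at least of order $\ln k$. In both cases every empirical risk minimizer (ERM learner) is optimal up to a constant. For subspaces of smaller dimension our upper bound still holds, but our lower bound does not match it.

### Paper Overview

Section 2 fixes notation. Section 3 recalls the known bounds and proves the new upper bound. The main difficulty is that a distance is not a Lipschitz function of its square, so for $z<2$ the loss cannot be linearized directly. We chain with matrix entropy for $O(\ln k)$ levels and linearize only afterwards.

Section 4 proves the lower bounds. To cover all sample sizes, we construct distributions with very many exactly optimal solutions. The construction for subspaces is elementary. The one for centers uses algebraic-geometry codes. Section 5 discusses the remaining case.

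## 2 Problem Setting and Notation

Let $\mathbb B$ be the unit ball of $\ell_2$ and fix $z\ge1$. A *solution* is a tuple $F=(F_1,\dots,F_k)$. For $j=0$, each $F_a$ is a point of $\mathbb B$. For $j\ge1$, it is a linear subspace of dimension at most $j$. Write $j_+=\max\{j,1\}$.

The risk of $F$ under a distribution $P$ on $\mathbb B$ is
$$L_P(F)=\mathbb E_{x\sim P}\min_a \operatorname{dist}(x,F_a)^z.$$
A learner maps $n$ independent samples to a solution $\hat F$, possibly at random. An ERM learner minimizes the risk under the empirical distribution. The *minimax excess risk* is
$$\mathcal R(k,j,n)=\inf_{\hat F}\sup_P\Big(\mathbb E L_P(\hat F)-\inf_F L_P(F)\Big).$$

Constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $z$. The letter $\sigma$ denotes a vector of independent uniform signs. The Rademacher complexity of a class on $x_1,\dots,x_n$ is $\mathbb E\sup_f\frac1n\sum_i\sigma_if(x_i)$. For a partition $\mathcal P$ of a finite probability space, $H(\mathcal P)$ is its entropy in nats, and $V_{\mathcal P}=\mathbb E[V\mid\mathcal P]$.

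## 3 Excess Risk Bounds for All ERM Learners

We begin with what is known. For $k$-means, Bartlett et al. (1998) proved a lower bound of order $\sqrt{k/n}$ in high dimension, and Biau et al. (2008) proved an upper bound of order $k/\sqrt n$. For $z=2$, Fefferman et al. (2016) obtained $\sqrt{kj_+/n}$ up to logarithms. The following result covers every exponent.

**Theorem 3.1 (Bucarelli et al., 2023).** *ERM has excess risk $O(\sqrt{k\ln^4n/n})$ for centers and $O(\sqrt{kj^2\ln(jn)\ln^3n/n})$ for subspaces.*

The same paper gives a lower bound of order $\sqrt{kj/n}$ for $z=2$. For $k$-means, Cohen-Addad et al. (2025) improved the upper bound to $O(\sqrt{k\ln k/n})$, and the preprint arXiv:2612.45100 shows that this is optimal. Our proofs use none of these results.

### 3.1 An Upper Bound with a Single Logarithm

**Theorem 3.2.** *For all $k\ge1$, $j\ge0$ and $n\ge1$, every ERM learner has expected excess risk*
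$$O\left(\sqrt{\frac{kj_+\ln(2k)}n}\right).$$

We derive this from a statement about quadratic forms. For $m\ge1$, let $\mathcal W_m$ be the set of symmetric matrices with $0\preceq W\preceq2I$ and $\operatorname{tr}|I-W|\le m$.

**Theorem 3.3.** *On any $n$ points of norm at most one, in any finite dimension, the functions $x\mapsto\min_{a\le k}\sqrt{x^\top W_ax}$ with $W_a\in\mathcal W_m$ have Rademacher complexity $O(\sqrt{km\ln(2k)/n})$.*

The tool is an energy-increment lemma in the style of Frieze and Kannan (1999). It makes the entropy costs of different scales summable, as convexity does in Talagrand's ellipsoid theorem (Talagrand, 2014; van Handel, 2018).

Let $\Phi$ be a convex function on a convex set. Call $\xi$ *$v$-controlled* if it is a nondecreasing function of a linear functional and, whenever $\bar V=pV'+(1-p)V''$ with $0<p<1$,
$$p\Phi(V')+(1-p)\Phi(V'')-\Phi(\bar V)\ge p\,(\xi(V')-\xi(\bar V))^2/v.$$

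**Lemma 3.4 (The Partition Lemma).** *Let $V$ be a random element of the domain of $\Phi$, on a finite probability space. There is a partition $\mathcal P$ such that:*

1. *$H(\mathcal P)\le\mathbb E\Phi(V_{\mathcal P})-\Phi(\mathbb EV)$.*
2. *For every $v$-controlled $\xi$ and every refinement $\mathcal Q$ of $\mathcal P$, the variable $\delta=\xi(V_{\mathcal Q})-\xi(V_{\mathcal P})$ satisfies $\mathbb E[e^{\delta^2/(2v)}\mid\mathcal P]\le e^2$. Hence $\mathbb E[\delta^2\mid\mathcal P]\le4v$.*

*Proof.* Choose $\mathcal P$ to maximize $\mathbb E\Phi(V_{\mathcal P})-H(\mathcal P)$. Comparison with the trivial partition gives the first part.

Fix a cell $C$ and $u>0$. Let $A=C\cap\{\delta\ge u\}$, and suppose $p=\Pr(A\mid C)>0$. Superlevel sets of $\xi$ are convex, so $\xi(\mathbb E[V\mid A])\ge\xi(\mathbb E[V\mid C])+u$. Splitting $C$ into $A$ and $C\setminus A$ cannot raise the objective. Thus $pu^2/v$ is at most the binary entropy of $p$, which is at most $p\ln(e/p)$. So $p\le e^{1-u^2/v}$. The lower tail is the same, and integration bounds the exponential moment by $1+2e\le e^2$. ∎

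We use two potentials.

- If $\Phi(V)=V^\top MV$ with $M\succ0$, then $\langle Y,V\rangle$ is $(Y^\top M^{-1}Y)$-controlled.
- Let $\Phi_0(W)=\operatorname{tr}(W\ln W-W+I)$. Then $0\le\Phi_0\le m$ on $\mathcal W_m$, and $\sqrt{x^\top Wx}$ is $1$-controlled for $\|x\|\le1$.

For the last claim, the Bregman divergence of $\Phi_0$ is quantum relative entropy. It does not increase when both matrices are replaced by their diagonals in an orthonormal basis (Lindblad, 1975). Take a basis containing $x/\|x\|$ and use $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$.

We also need two facts about sums over scales. Put $s_l=4^l$. Young's convolution inequality gives
$$\sum_ls_l\Big(\sum_{l'\ge l}\delta_{l'}\Big)^2\le4\sum_ls_l\delta_l^2.\tag{1}$$
Next, consider a refining sequence $\mathcal P_l$. For each $a\le k$, let $\delta_{a,l}$ be $\mathcal P_{l+1}$-measurable and satisfy part 2 of the lemma given $\mathcal P_l$, with $v=\alpha_{a,l}/s_l$. Suppose the numbers $\alpha_{a,l}\le1$ satisfy $\sum_l\alpha_{a,l}\lesssim\ln(2k)$. Jensen's inequality and successive conditioning give
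$$\mathbb E\exp\Big(\tfrac12\sum_ls_l\delta_{a,l}^2\Big)\le\exp\Big(2\sum_l\alpha_{a,l}\Big).$$
A union bound over $a$ then gives
$$\mathbb E\Big(\max_a\sum_ls_l\delta_{a,l}^2\Big)^2\lesssim\ln^2(2k).\tag{2}$$

*Proof of Theorem 3.3.*

**Step 1: very small distances.** We have $\sqrt u=\sqrt{2/\pi}\int_0^\infty(1-e^{-u/(2\rho^2)})\,d\rho$. Write this as $\psi_0(u)+\psi(u)$, where $\psi_0$ is the part with $\rho\le1/k$.

Fix $\rho\le1$. For $G\sim N(0,W+\rho^2I)$,
$$e^{-x^\top Wx/(2\rho^2)}=e^{\|x\|^2/2}\,\mathbb E\cos(\langle G,x\rangle/\rho).$$
The law of $G$ has relative entropy at most $\frac m2\ln(1+\rho^{-2})$ with respect to $N(0,(1+\rho^2)I)$. By the Donsker–Varadhan inequality and Hoeffding's lemma, these functions have Rademacher complexity $O(\sqrt{m\ln(2/\rho)/n})$.

Taking maxima of $k$ functions multiplies the complexity by at most $k$, by contraction and the identity $\max(a,b)=(a+b+|a-b|)/2$. Integrating over $\rho\le1/k$ shows that $\psi_0$ contributes $O(\sqrt{m\ln(2k)/n})$.

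It remains to treat $\psi$. It is increasing and concave, and
$$\psi'(u)\le\tfrac12\min\{u^{-1/2},k\}\le(\sqrt u+1/k)^{-1}.\tag{3}$$

**Step 2: chaining.** Let $u_{ia}=x_i^\top W_ax_i$ and $f_i=\min_a\psi(u_{ia})$. Choose $W=(W_a)_a$, as a function of $\sigma$, to maximize $\sum_i\sigma_if_i$. Let $J_i$ be an index attaining the minimum in $f_i$.

We will construct refining partitions $\mathcal P_l$, $l\ge-1$, of the sign space. The first is trivial, and $W$ is measurable for large $l$. With $D_l^2=\frac1n\sum_i\mathbb E\operatorname{Var}(f_i\mid\mathcal P_l)$, they will satisfy
$$\sum_l\frac{H(\mathcal P_l)}{s_l}\lesssim km,\qquad\sum_ls_lD_l^2\lesssim\ln(2k).\tag{4}$$
This suffices. Pinsker's inequality and independence of the signs give $\mathbb E\|\sigma_{\mathcal P}\|^2\le2H(\mathcal P)$. Expanding $f$ into martingale differences therefore gives
$$\frac1n\mathbb E\langle\sigma,f\rangle\le\sum_l\sqrt{2H(\mathcal P_{l+1})/n}\;D_l,$$
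and Cauchy–Schwarz applies.

To bound $D_l$, let primes denote a conditionally independent copy given $\mathcal P_l$. Then
$$\mathbb E\operatorname{Var}(f_i\mid\mathcal P_l)=\mathbb E(f_i'-f_i)_+^2\le\mathbb E\big(\psi(u'_{iJ_i})-\psi(u_{iJ_i})\big)_+^2.\tag{5}$$
The same index $J_i$ appears at every level, so we will pay for its choice only once.

**Step 3: the coarse levels.** Let $L\ge0$ be minimal with $s_L\ge k^3$. For $0\le l\le L$, obtain $\mathcal P_l$ by applying Lemma 3.4 in each cell of $\mathcal P_{l-1}$, with potential $s_l\sum_a\Phi_0(W_a)$. Telescoping gives
$$\sum_{l\le L}H(\mathcal P_l\mid\mathcal P_{l-1})/s_l\le km.\tag{6}$$

Let $\xi_{ia}=\sqrt{u_{ia}}$ and $\xi_{ia,l}=\sqrt{\mathbb E[u_{ia}\mid\mathcal P_l]}$. By (3), $\psi(\xi^2)$ is $1$-Lipschitz in $\xi$. So (5) is at most
$$8/s_l+2\,\mathbb E(\xi_{iJ_i}-\xi_{iJ_i,l})^2.$$
Apply (1) and (2) to the increments of $\xi_{ia,0},\dots,\xi_{ia,L},\xi_{ia}$, with every $\alpha_{a,l}=1$. Since also $D_{-1}^2\le2$, we get $\sum_{l\le L}s_lD_l^2\lesssim\ln(2k)$.

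Define $\Lambda_i=1+k\max_a|\xi_{ia}-\xi_{ia,L}|$. The lemma also gives
$$\Lambda_i\le3k,\qquad\mathbb E\Lambda_i^4\lesssim1+k^5/s_L^2\lesssim1.\tag{7}$$

**Step 4: linearization.** Condition on a cell of $\mathcal P_L$. Let $\bar W_a$ be the mean of $W_a$ there, and put
$$N_a=\bar W_a+k^{-2}I,\qquad V_a=(W_a-\bar W_a)N_a^{-1/2}.$$
Regard $V=(V_a)_a$ as a Euclidean vector, using the Frobenius norm.

If $y$ is a unit eigenvector of $\bar W_a$ with eigenvalue $\mu$, then
$$\mathbb E\|(W_a-\bar W_a)y\|^2\le\min\{2\mu,\ \mathbb E\|(W_a-I)y\|^2\}.$$
At most $2m$ eigenvalues are below $1/2$. Using the first bound for these and the second for the others gives $\mathbb E\|V_a\|^2\le6m$. Let $B^2$ be the least power of $4$ with $B^2\ge6km$, so that $\mathbb E\|V\|^2\le B^2$.

Let $Y_{ia}$ have $a$-th component $x_i(N_a^{1/2}x_i)^\top/(\xi_{ia,L}+1/k)$ and all other components zero. Then $\|Y_{ia}\|\le1$ and
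$$u_{ia}=\xi_{ia,L}^2+(\xi_{ia,L}+1/k)\langle Y_{ia},V\rangle.$$
By concavity and (3), for $l>L$,
$$\big(\psi(u'_{iJ_i})-\psi(u_{iJ_i})\big)_+\le\Lambda_i\,|\langle Y_{iJ_i},V'-V\rangle|.\tag{8}$$

**Step 5: the fine levels.** In the same cell, let $\Sigma=\frac1{nk}\sum_{i,a}Y_{ia}Y_{ia}^\top$. Its trace is at most one. Starting at the index $l$ with $s_lB^2=1$, apply Lemma 3.4 repeatedly, with the quadratic potentials given by
$$M_l=s_l(I+s_lB^2\Sigma).$$
This produces refining partitions $\mathcal Q_l$. Set $\mathcal P_l=\mathcal Q_l$ for $l>L$. The space is finite, so part 2 of the lemma makes $V$, and hence $W$, measurable for large $l$.

Let $\Delta_l=V_{\mathcal Q_{l+1}}-V_{\mathcal Q_l}$, where the partition before the first is the cell itself. Then $\sum_l\mathbb E\|\Delta_l\|^2\le B^2$. Indexing the coordinates in an eigenbasis of $\Sigma$ by their eigenvalues $\lambda$,
$$\frac{H(\mathcal Q_l\mid\mathcal Q_{l-1})}{s_l}\le\sum_\lambda(1+s_lB^2\lambda)\,\mathbb E\Delta_{l-1,\lambda}^2.$$
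The terms with $s_lB^2\lambda\le1$ total at most $2B^2$ over all $l$. If $s_lB^2\lambda>1$, then $l$ is not the first index, and the lemma gives $\mathbb E\Delta_{l-1,\lambda}^2\le64/(s_l^2B^2\lambda)$. These terms total at most
$$\sum_\lambda\ \sum_{l:\,s_lB^2\lambda>1}128/s_l\lesssim B^2\operatorname{tr}\Sigma\le B^2.$$
Together with (6) and the geometric growth of $s_l$, this proves the first half of (4).

Now write $\langle Y_{ia},\Delta_l\rangle=\delta_{ia,l}+\tau_{ia,l}$, where $\tau_{ia,l}$ uses the coordinates with $s_lB^2\lambda\le k^{-3}$. By the definition of $\Sigma$,
$$\frac1n\sum_{i,a,l}s_l\,\mathbb E\tau_{ia,l}^2\le k^{-2}.\tag{9}$$
The variable $\delta_{ia,l}$ satisfies part 2 of the lemma with $v=\alpha_{ia,l}/s_l$, where
$$\alpha_{ia,l}=\sum_{\lambda:\,s_lB^2\lambda>k^{-3}}\frac{Y_{ia,\lambda}^2}{1+s_lB^2\lambda}\le1,\qquad\sum_l\alpha_{ia,l}\lesssim\ln(2k).$$

Averaging over the primed copy,
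$$\mathbb E'\langle Y_{ia},V'-V\rangle^2=\Big(\sum_{l'\ge l}\langle Y_{ia},\Delta_{l'}\rangle\Big)^2+\sum_{l'\ge l}\mathbb E[\langle Y_{ia},\Delta_{l'}\rangle^2\mid\mathcal P_l].$$
Insert this into (5) and (8), sum with weights $s_l$, apply (1), and average over the cells. Three kinds of terms arise.

- The terms containing $\tau$ contribute $O(1)$, by (9) and $\Lambda_i\le3k$.
- The conditional second moments of $\delta$ contribute $O(\ln(2k))$, since each is at most $4\alpha_{ia,l'}/s_{l'}$ and $\mathbb E\Lambda_i^2\lesssim1$.
- What remains is a constant times the average over $i$ of $\mathbb E[\Lambda_i^2\max_a\sum_ls_l\delta_{ia,l}^2]$. This is $O(\ln(2k))$ by (2), (7) and Cauchy–Schwarz.

This proves the second half of (4). ∎

*Proof of Theorem 3.2.* By symmetrization, the expected excess risk is at most twice the expected Rademacher complexity of the losses. By contraction we may take $z=1$. Choosing a nearly maximizing solution for each sign vector reduces the problem to finite dimension.

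For a subspace with projector $\Pi$, use $W=I-\Pi\in\mathcal W_j$. For a center $c$, replace $x$ by $\tilde x=(x,1)/\sqrt2$ and use $W=[I,-c]^\top[I,-c]\in\mathcal W_2$, so that $\|x-c\|^2=2\tilde x^\top W\tilde x$. Now apply Theorem 3.3. ∎

## 4 Lower Bounds for Arbitrary Learners

It is convenient to smooth the loss. Put $g(u)=((1+u)/2)^{z/2}$ and
$$\tilde L_P(F)=\mathbb E_{x\sim P}\,g\big(\min_a\operatorname{dist}(x,F_a)^2\big),$$
where centers may now lie in $\sqrt2\,\mathbb B$. On $[0,6]$ we have $g'\asymp1$ and $|g''|\lesssim1$. The map $c\mapsto g(\|x-c\|^2)$ is convex.

The next lemma, a form of Assouad's method, turns exact ties into a lower bound.

**Lemma 4.1.** *Let $A,\mu_1,\dots,\mu_T$ be finitely supported distributions on $\mathbb B$. Let $0<\eta\le1/2$ and $P_0=(1-\eta)A+\frac\eta T\sum_\tau\mu_\tau$. Suppose a finite set $\mathcal O$ of minimizers of $\tilde L_{P_0}$ satisfies*
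$$\mathbb E\max_{F\in\mathcal O}\frac1T\sum_\tau\sigma_\tau\big(\tilde L_A(F)-\tilde L_{\mu_\tau}(F)\big)\ge\beta>0.\tag{10}$$
*Then $\mathcal R(k,j,n)\gtrsim\eta\beta\min\{1,\beta\sqrt{T/n}\}$.*

*Proof.* For $0<\delta\le1$, define $P_\sigma$ as follows. With probability $1-2\eta$, sample from $A$. Otherwise choose $\tau$ uniformly, then sample from $\mu_\tau$ with probability $(1+\delta\sigma_\tau)/2$ and from $A$ with the remaining probability. Writing $G_\sigma(F)$ for the average over $\tau$ in (10), we have $\tilde L_{P_\sigma}=\tilde L_{P_0}-\eta\delta G_\sigma$. Hence
$$\mathbb E\inf_F\tilde L_{P_\sigma}(F)\le\min_F\tilde L_{P_0}(F)-\eta\delta\beta.$$

Even if all sampling choices are revealed, the data carry at most $n\delta^2/T$ nats about each $\sigma_\tau$. Pinsker's inequality gives $\mathbb EG_\sigma(\hat F)\lesssim\delta\sqrt{n/T}$. Taking $\delta=\min\{1,c\beta\sqrt{T/n}\}$ for a small constant $c$ proves the bound for the smoothed loss.

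To return to the original loss, replace each sample $x$ by $(x+y)/\sqrt2$. Here $y$ is uniform on $I_0$ orthonormal vectors that are orthogonal to the data. Its projection onto any fixed subspace of dimension $j_+$ has expected norm at most $\sqrt{j_+/I_0}$. The original risk of $F$ thus equals $\tilde L_{P_\sigma}(\sqrt2F)+O(k\sqrt{j_+/I_0})$, uniformly in $F$. Let $I_0\to\infty$. ∎

### 4.1 Learning Subspaces

**Theorem 4.2.** *For $k\ge2$, $j\ge500$ and all $n$,*
$$\mathcal R(k,j,n)\gtrsim\min\left\{1,\sqrt{\frac{kj\min\{j,\ln k\}}n}\right\}.$$

We force the subspaces to carry binary names, and let each of about $kj$ vectors choose a subspace. One choice then settles as many binary questions as a name has bits. Naming labels by subsets is the device that Daniely et al. (2015) use to separate the graph and Natarajan dimensions. The work here is to show that arbitrary subspaces cannot beat the named ones.

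*Proof.*

**The construction.** Set
$$t=\min\{\lfloor\log_2k\rfloor,\lfloor j/200\rfloor\},\qquad s=t\lfloor j/(100t)\rfloor,\qquad f=j-s.$$
Then $j/200\le s\le j/100$. Take the following mutually orthogonal objects, with fixed orthonormal bases:

- blocks $E_{i,b}$ of dimension $s/t$, for $i\le t$ and $b\in\{0,1\}$;
- spaces $G_a$ of dimension $j-2s$, for $a\le k$;
- unit vectors $e_v$, for $v\le ks$.

Give each $a$ a name $w(a)\in\{0,1\}^t$, using every name at least $k/2^{t+1}$ times. Let $E_a=\bigoplus_iE_{i,w_i(a)}$ and $K_a=G_a\oplus E_a$, so that $\dim K_a=f$. Let $A_a$ be the law of a uniform sign vector in $K_a$, divided by $\sqrt f$.

The distribution $A$ is the equal mixture of $\frac1k\sum_aA_a$ and the uniform distribution on the vectors $e_v$. The distribution $\mu_{v,i,b}$ is the law of $\sqrt{0.9}\,e_v\pm\sqrt{0.1}\,u$, with a uniform sign and a uniform basis vector $u$ of $E_{i,b}$. Thus $T=2kst$.

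A *standard solution* distributes the vectors $e_v$ among the indices $a$, with $s$ to each, and adjoins them to $K_a$. Its risk on $A$ is $g(0)$. If $v$ goes to $a$, its risk on $\mu_{v,i,b}$ is $g(0)$ when $b=w_i(a)$, and $g(0.1)$ otherwise. Put $g_*=(g(0)+g(0.1))/2$.

**Standard solutions are optimal.** Consider any subspaces, with projectors $\Pi_1,\dots,\Pi_k$. Let $\epsilon_a$ be the expected squared distance from a sample of $A_a$ to their union. Let $\epsilon'_v$ be the squared distance from $e_v$ to their union, attained at index $b(v)$. Put
$$\mathcal E=j\sum_a\epsilon_a+\sum_v\epsilon'_v.$$
The risk on $A$ is at least $g(0)+c\mathcal E/(ks)$. We will show that the average risk on the $\mu$'s is at least $g_*-C\mathcal E/(ks)$. Standard solutions then minimize $\tilde L_{P_0}$ for a small constant $\eta$.

Let $o_{ab}$ be the trace of $\Pi_b$ on $G_a$. Say that $b$ *owns* $a$ if $o_{ab}>j/2$. Each $b$ owns at most one index.

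Suppose $b$ does not own $a$. For $x\sim A_a$, let $x_G$ be its component in $G_a$. Then $\|\Pi_bx_G\|^2$ has mean at most $0.51$ and variance at most $2o_{ab}/f^2$. Also $\|x-x_G\|\le0.101$. Chebyshev's inequality at the threshold $0.64$ shows that $x$ is within squared distance $1/6$ of subspace $b$ with probability at most $125o_{ab}/j^2$.

Let $p_a$ be the probability that this happens for some non-owner. Let $X$ be the sum of $o_{ab}$ over all non-owning pairs. Then $\sum_ap_a\le125X/j^2$.

Call $a$ and $b$ *matched* if $b$ is the only owner of $a$. In that case, let $f-D_b$ be the trace of $\Pi_b$ on $K_a$. The mean squared distance from $A_a$ to subspace $b$ is $D_b/f$, so
$$D_b/f\le6\epsilon_a+p_a.$$
If $a$ has no owner, then $1\le6\epsilon_a+p_a$. If $\kappa$ subspaces are unmatched, at least $\kappa/2$ indices have no owner. Therefore
$$D:=j\kappa+\sum_{b\text{ matched}}D_b\le12j\sum_a\epsilon_a+250X/j.\tag{11}$$

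For $b$ matched to $a$, let $Y_b$ be the trace of $\Pi_b$ on the blocks outside $E_a$. Let $Z_v=\sum_{b\ne b(v)}\|\Pi_be_v\|^2$. The total trace is at most $kj=kf+ks$, which gives
$$X+\sum_bY_b+\sum_vZ_v\le D+\sum_v\epsilon'_v.\tag{12}$$
Since $j\ge500$, (11) and (12) show that $D$, $\sum_bY_b$ and $\sum_vZ_v$ are all $O(\mathcal E)$.

Call $v$ *good* if $b(v)$ is matched and $\epsilon'_v,Z_v\le0.01$. A subspace is within squared distance $0.01$ of at most $2j$ vectors $e_v$. Hence only $O(\mathcal E)$ indices $v$ are not good.

For a good $v$, every point $\sqrt{0.9}\,e_v\pm\sqrt{0.1}\,u$ is nearest to subspace $b(v)$. With $Q=I-\Pi_{b(v)}$, its squared distance is
$$0.9\epsilon'_v+0.1\|Qu\|^2\pm0.6\langle Qe_v,u\rangle.$$
The sign cancels to first order, and $\langle Qe_v,u\rangle^2\le\epsilon'_v$. The loss averaged over the sign is therefore at least $g(0.1\|Qu\|^2)-C\epsilon'_v$. Averaging over the $2s$ basis vectors $u$ gives at least
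$$g_*-C\epsilon'_v-CY_{b(v)}/s.$$
Each subspace has at most $2j\le400s$ good indices. Summing over $v$ proves the required bound.

**The ties are numerous.** Give $v$ the score $\sum_i\sigma_{v,i,w_i}$ when it is assigned to the name $w$. Its *preferred name* maximizes this score, with ties broken uniformly. This name is uniformly distributed. Conditional on it, its expected score is $t/2$, and every name has expected score at least $-t/2$.

Assign the first $\lceil ks/8\rceil$ vectors in order. Use the preferred name if it has room, and otherwise the first name with room. At each step at most a quarter of the names are full, so the expected score is at least $t/4$. Assign the remaining vectors without looking at their signs.

This gives (10) with $\beta=(g(0.1)-g(0))/64$, and Lemma 4.1 completes the proof. ∎

### 4.2 Learning Centers

**Theorem 4.3.** *There is $k_0=k_0(z)$ such that, for $k\ge k_0$ and all $n$,*
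$$\mathcal R(k,0,n)\gtrsim\min\left\{1,\sqrt{k\ln k/n}\right\}.$$

The case $z=2$ is due to arXiv:2612.45100.

A center has too little room to carry a long name. Instead, we build a point set whose best clusters have order $\ln k$ points each and are very numerous. As in Ashikhmin et al. (2001) and Dumer et al. (2003), we obtain many light words from an algebraic curve.

Let $q$ be an even power of $2$, sufficiently large in terms of $z$. Put
$$\theta=q^{-1/4},\qquad\gamma=1/(20\log_2q).$$
Consider words of length $N$ over the alphabet $\mathbb F_q^2$, with relative Hamming distance. Two words are *far* if their distance is at least $1/2+\gamma$, and *close* otherwise. A set of words is *flat of weight $p$* if it is uniformly distributed on each of $pN$ coordinates and constant on the others.

**Lemma 4.4.** *For every sufficiently large $N$ of the form $q^{(i+1)/2}/2$, there are a set $X$ of words and an integer $h\in[N/(8q^2),N/8]$ such that:*

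1. *Distinct words of $X$ have distance at least $1/2-\theta$.*
2. *There is a family of $h$-subsets of $X$, called lines, each flat of weight $1/2$. Two lines share at most one word. Every word lies on the same number $D\ge2^{N/2}$ of lines.*
3. *Let $S\subseteq X$ with $|S|>h/q^2$. Suppose each word of $S$ is far from at most $|S|/100$ words of $S$, and every pairwise far subset of $S$ has size at most $3/\gamma$. Then $S$ lies in an $h$-set that is flat of weight at least $1/2$.*

*Proof.* Garcia and Stichtenoth (1996) construct, for each $i$, a function field $K$ with constant field $\mathbb F_q$, genus $\mathfrak g\le q^{i/2}$, and at least $(\sqrt q-1)q^{i/2}$ rational places. Fix rational places $P_1,\dots,P_N,P_\infty$. Besides Riemann–Roch and weak approximation, we use Weil's bound $(1+\sqrt q)^{2\mathfrak g}$ on the number of divisor classes of a given degree (Stichtenoth, 2009).

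Put $e=2q^{i/2}$ and $s=\lceil2\gamma N\rceil$. Then $e\le\theta N$ and $2e\le\gamma N$. By Riemann–Roch, there is a subspace $U\subseteq\mathcal L(eP_\infty)$ containing $1$ such that $h=|U|^2$ lies in the stated range.

Take the most frequent divisor class among sums of $N/2$ distinct places $P_\nu$. Represent it by a divisor $G$ whose support avoids $P_1,\dots,P_N$. Write $V(b)=\mathcal L(G+bP_\infty)$. A nonzero member of $V(b)$ vanishes at no more than $N/2+b$ of the $P_\nu$.

Each sum in the class gives a member of $V(0)$ vanishing at exactly its $N/2$ places. The quotient $V(0)/V(-s)$ has at most $q^s$ elements. Hence one coset contains a set $\mathcal D$ of these functions with
$$D:=|\mathcal D|\ge\binom N{N/2}(1+\sqrt q)^{-2\mathfrak g}q^{-s}\ge2^{N/2}.$$

Fix $w_0\in\mathcal D$ and define
$$X=\{uw_0+v:\ u\in U^2,\ v\in V(e-s)^2\}\subseteq V(e)^2,$$
where squares denote Cartesian products. Identify pairs of functions with their values at $P_1,\dots,P_N$. The bound on zeros gives part 1. It also shows that $u$ is determined by the word; call it the *type*. Distinct words of the same type are far.

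The lines are the cosets $x+U^2w$ with $x\in X$ and $w\in\mathcal D$. They are flat because $1\in U$. If $uw=u'w'\ne0$, comparing types gives $u=u'$, and so $w=w'$. This proves part 2.

For part 3, let $x-x'=uw_0+v$ be the difference of distinct close words. The determinant $\det(u,x-x')=\det(u,v)$ lies in $V(2e-s)$ and has more than $N/2-\gamma N$ zeros. It therefore vanishes. So $x-x'=uw$ for a unique $w\in K$, the *slope* of the pair.

Suppose three words have pairwise slopes, and their types are not collinear in $K^2$. Then the identity $uw+u'w'=(u+u')w''$ forces the three slopes to be equal. Note also that an affine line of $K^2$ contains at most $|U|=\sqrt h$ types.

Choose distinct close words $x_0,x_1\in S$, with slope $w$. Let
$$S'=\{x\in S:\ x-x_0=(\operatorname{type}x-\operatorname{type}x_0)\,w\}.$$
At least $0.98|S|$ words of $S$ are close to both $x_0$ and $x_1$. At most $3\sqrt h/\gamma$ of them have types collinear with those of $x_0,x_1$. Thus $|S'|\ge0.9|S|$ for large $N$.

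Any $y\in S$ is close to at least $0.89|S|$ words of $S'$, and these have distinct types. Two of them form a noncollinear triple of types with $y$, so $y\in S'$. Hence $S\subseteq x_0+U^2w$.

It remains to show that $w\in V(0)$. At any place $P\ne P_\infty$, the members of $U^2$ vanishing at $P$ form a subspace of index at least $q^2$. Since $|S|>h/q^2$, two types in $S$ differ at $P$. A component $u_1$ of their difference is then a unit at $P$, and $u_1w\in V(e)$. This gives the required valuation bound at $P$.

Moreover, $u_1(w-w_0)\in V(e-s)\subseteq V(0)$, and $u_1$ has nonpositive valuation at $P_\infty$. This gives the bound at $P_\infty$. So $w\in V(0)$, and $x_0+U^2w$ is flat of weight at least $1/2$. ∎

The next lemma is proved by the nibble method of Rödl (1985). We include the proof because $h$ grows.

**Lemma 4.5.** *Give the words of $X$ independent uniform signs, and call a line positive if all its signs are positive. For large $N$, the expected maximum number of disjoint positive lines is at least $c_0|X|/h$, for an absolute $c_0>0$.*

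*Proof.* Put $\Delta=\lceil2^{2-h}D\rceil+1\ge8^h$. Given that a line is positive, the number of other positive lines through one of its words is binomial with parameters $D-1$ and $2^{1-h}$. Delete every positive line containing a word that lies on more than $\Delta$ positive lines. By Chebyshev's inequality, at least $2^{-h-1}D|X|/h$ remain in expectation. It now suffices to show that any $E$ lines of maximum degree at most $\Delta$ include $\Omega(E/\Delta)$ disjoint ones.

Give each line a coin, placed at all its words. Add private coins so that each word has exactly $\Delta$ coins. Each coin shows heads with probability $p=1/(h\Delta)$. *Select* a line if its own coin is the only head at its words. *Keep* it if there are no heads at its words.

A line is kept with probability $\pi=(1-p)^{1+h(\Delta-1)}\ge1/3$, and selected with probability at least $p/3$. Selected lines are disjoint from each other and from the kept lines.

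For a word $x$, count the lines through $x$ that have no heads at their other words, ignoring their own coins. This count bounds the new degree of $x$. Its mean is at most $\Delta\pi(1+2/h)$. It depends on at most $h\Delta^2$ coins, each changing it by at most $h$. The Efron–Stein inequality bounds its variance by $h^2\Delta$. It therefore exceeds $\Delta'=\lfloor\Delta\pi(1+3/h)\rfloor$ with probability at most $9h^4/\Delta$.

Discard the kept lines through such words. If $\Delta\ge2^h$ and $h$ is large, the remaining number $E'$ satisfies
$$\mathbb EE'/\Delta'\ge(1-4/h)E/\Delta,\qquad\Delta'\ge\Delta/4.$$
We can thus run $h$ rounds. The expected number of selected lines is at least $\frac E{3h\Delta}\sum_{b<h}(1-4/h)^b=\Omega(E/\Delta)$. ∎

*Proof of Theorem 4.3.*

**The points.** Take the largest $N$ in Lemma 4.4 with $q^{2N}\le\sqrt k$. Then $M=|X|\le\sqrt k$ and $h\asymp\ln k$. Set
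$$Z=\lceil2hk/(c_0M)\rceil,\qquad T=MZ\asymp k\ln k,$$
$$r=1/4+\theta,\qquad r_0=(1-q^{-2})/4.$$

Let $\phi(x)$ concatenate the indicator vectors of the symbols of $x$, divided by $\sqrt{2N}$. Squared distances under $\phi$ are relative Hamming distances. For each $x\in X$, take an *anchor* $p_x=(\phi(x),0)$ and $Z$ *atoms* $(\phi(x),\sqrt r\,e_i)$, $i\le Z$. All lie in $\mathbb B$.

Atoms with the same $x$ form a *fiber*, and atoms with the same $i$ form a *copy* of $X$. Each atom has weight one. The anchor $p_x$ will have weight $\omega_xZ$, with $1\le\omega_x\lesssim1$.

A *packing* is a set of $k-M$ disjoint lines, each inside one copy. Its *profile* lists, for each $x$, the number $a_x$ of uncovered atoms in the fiber of $x$.

Give the atoms independent signs. By Lemma 4.5 and Chebyshev's inequality across the copies, a positive packing exists with probability at least $1/2$. Some fixed profile therefore admits one with probability at least $\frac12(Z+1)^{-M}$. Fix this profile. Let $\Gamma$ be the largest sum of covered signs among its packings. McDiarmid's inequality gives
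$$\mathbb E\Gamma\ge(k-M)h-\sqrt{2T(M\ln(Z+1)+1)}\gtrsim T.\tag{13}$$

**The anchor weights.** Let $f_\omega(a)$ be the least smoothed cost of serving, with one center, an anchor of weight $\omega Z$ and $a$ atoms of its fiber. By convexity and symmetry,
$$f_\omega(a)=\min_\tau\big[\omega Zg(a\tau^2)+a\,g(r-2\sqrt r\,\tau+a\tau^2)\big].$$
Substitute $a=\alpha Z$, $\tau=y/Z$ and $\zeta=1/Z$. Subtract $\omega Zg(0)+ag(r)$ from the bracket and divide by $\alpha$. The result extends smoothly to $\alpha=0$ and $\zeta=0$. At $\zeta=0$ it equals
$$(\omega g'(0)+\alpha g'(r))\,y^2-2\sqrt r\,g'(r)\,y.$$

By the implicit function theorem and convexity, the minimizing $y$ is bounded, and
$$f_\omega(a)=\omega Zg(0)+ag(r)+R(\alpha,\omega,\zeta).$$
Here $R$ is smooth for $\alpha\in[0,1]$, bounded $\omega\ge1$ and small $\zeta$, and
$$R(\alpha,\omega,0)=-\frac{\alpha r\,g'(r)^2}{\omega g'(0)+\alpha g'(r)}.$$

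This last function has positive second derivative in $\alpha$. Its first derivative is negative and tends to zero as $\omega\to\infty$. Hence there are constants $\kappa>0$ and $\bar\omega>1$ with the following properties for large $Z$. The function $R$ is convex in $\alpha$ for all $\omega\in[1,\bar\omega]$, and
$$\partial_\alpha R(\alpha,1,\zeta)<-\kappa<\partial_\alpha R(\alpha,\bar\omega,\zeta)\qquad\text{for all }\alpha\in[0,1].$$
Choose $\omega_x\in[1,\bar\omega]$ so that this derivative equals $-\kappa$ at $\alpha=a_x/Z$. With $\pi=g(r)-\kappa/Z$, we obtain
$$f_{\omega_x}(a)-\pi a\ge f_{\omega_x}(a_x)-\pi a_x\qquad(0\le a\le Z).\tag{14}$$

**A certificate of optimality.** Put $\lambda=h(\pi-g(r_0))$. For large $k$ we have $\lambda\ge c\theta h$, where $c>0$ does not depend on $q$. Give each atom the price $\pi$, and give $p_x$ the price $\pi_x=\lambda+f_{\omega_x}(a_x)-\pi a_x$. We claim that every center $y$ satisfies
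$$\sum_{\text{atoms }b}\big(\pi-g(\|b-y\|^2)\big)_++\sum_x\big(\pi_x-\omega_xZg(\|p_x-y\|^2)\big)_+\le\lambda.\tag{15}$$

Suppose first that the term of some $p_x$ is positive. Since $\pi_x=\omega_xZg(0)+O(h)$, we have $\|p_x-y\|^2=O(h/Z)=o(1)$. By part 1 of Lemma 4.4, only this anchor and its fiber contribute. Then (15) follows from (14).

Now suppose that only atoms contribute and (15) fails. Let $S$ be the set of contributing atoms. They lie within squared distance $r$ of $y$, and $|S|\ge\lambda>h/q^2$. Call two atoms far if their squared distance is at least $1/2+\gamma$.

For distinct $b,b'\in S$, the inner product $\langle b-y,b'-y\rangle$ is at most $3\theta/2$. For far pairs it is at most $\theta-\gamma/2$. The second bound limits pairwise far subsets to size $3/\gamma$. The first shows that the mean $\bar b$ of $S$ satisfies $\|\bar b-y\|^2\le2\theta$. If $b$ is far from a fraction $\nu$ of $S$, then
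$$-\sqrt\theta\le\langle b-y,\bar b-y\rangle\le2\theta-\nu\gamma/2.$$
So $\nu\le1/100$ for large $q$.

Two atoms that differ in both fiber and copy are far, and at most two atoms are close to both. Hence $S$ lies in one fiber or in one copy. In a fiber, convexity and symmetry bound the left side of (15) by
$$|S|\big(g(r)-g(r-r/|S|)\big)=O(1)<\lambda.$$
In a copy, part 3 of Lemma 4.4 places $S$ in a flat $h$-set of weight at least $1/2$.

Embed this set in the same copy. Let $b$ be uniform on it, let $\bar y$ be its centroid, and put $t=\|y-\bar y\|^2\le4$. Then
$$\|b-y\|^2\ge r_0+t+\xi,\qquad\xi=-2\langle b-\bar y,y-\bar y\rangle.$$
We have $\mathbb E\xi=0$. Flatness, Minkowski's inequality and Cauchy–Schwarz give $\mathbb E\xi^2\le2t/q^2=2\theta^8t$.

Let $\hat g(u)=\min\{\pi,g(u_+)\}$. This function is nondecreasing and agrees with $g$ within $\theta/2$ of $r_0$. Thus, for all real $v$,
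$$\hat g(r_0+v)\ge g(r_0)+g'(r_0)v-Cv^2/\theta,$$
where $C$ does not depend on $q$. Replacing $t$ by the smaller quantity $\theta^2t$ gives
$$\mathbb E\hat g(\|b-y\|^2)\ge g(r_0)+t\big(g'(r_0)\theta^2-4C\theta^3-2C\theta^7\big)\ge g(r_0).$$
The left side of (15) is therefore at most $h(\pi-g(r_0))=\lambda$. This contradiction proves (15).

**The conclusion.** By (15), any $k$ centers have total cost at least the sum of all prices minus $k\lambda$. Every packing with our profile attains this value. Indeed, put a center at the centroid of each line, and an optimal center for each anchor with its uncovered atoms. In each of these $k$ clusters, price minus cost is exactly $\lambda$.

These solutions are therefore optimal, and each point is assigned to a nearest center. Covered atoms have loss $g(r_0)$, and uncovered atoms have loss $g(r)+O(1/Z)$.

Apply Lemma 4.1 with the atoms as the $\mu_\tau$ and the normalized anchors as $A$. Here $\eta\in[1/(1+\bar\omega),1/2]$. By (13), the left side of (10) is at least
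$$(g(r)-g(r_0))\,\mathbb E\Gamma/T-O(T^{-1/2}+Z^{-1})\gtrsim1.$$
Since $T\asymp k\ln k$, the theorem follows. ∎

Combining the upper and lower bounds gives the main result.

**Corollary 4.6.** *Fix $z\ge1$. Suppose that $j=0$ and $k\ge k_0(z)$, or that $k\ge2$ and $j\ge\max\{500,\ln k\}$. Then, for every $n$,*
$$\mathcal R(k,j,n)\asymp\min\left\{1,\sqrt{\frac{kj_+\ln k}n}\right\},$$
*and every ERM learner attains this order. Equivalently, for $\epsilon$ below a constant, $\Theta(kj_+\ln k/\epsilon^2)$ samples are necessary and sufficient for expected excess risk $\epsilon$.*

## 5 Discussion

In the regimes of Corollary 4.6, the exponent $z$ affects only the constant. The robust objectives with $z=1$ need no more samples, in order, than their least-squares counterparts. The factor $\ln k$ belongs to the problem itself, and for subspaces it multiplies the whole of $kj$.

The main case left open is $1\le j\ll\ln k$. The construction of Section 4.1 has room for only $O(j)$ bits in each name. The certificate of Section 4.2 does not extend, because a subspace may pass near many more words than a center can. We expect the upper bound to be tight there as well.

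**Conjecture 5.1.** *For every fixed $z\ge1$, the rate in Corollary 4.6 holds for all $k\ge2$ and $j\ge1$.*
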